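# Complexity Limits of the Adaptive Neurodynamic Approach to Nash Equilibrium in Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive neurodynamic approach (ANA) of Chen looks for a Nash equilibrium (NE) by driving the sum of squared regrets to a critical point, and its collaborative version restarts this descent until a global minimum is found. This paper shows that the descent stage is already hard with two players. First, computing an $\varepsilon$-critical point is CLS-complete when the payoffs and $\varepsilon$ are given in binary. The hardness persists when the square is replaced by any higher power. Second, it is PSPACE-hard to decide whether the ANA converges to the NE from a given initial state, even in symmetric games where both players have a strictly dominant strategy. Third, without any complexity assumption, there are such games and initial states for which the ANA reaches the NE, but every descent path to it has length exponential in the number of strategies. All constructions use payoffs on exponentially separated scales.

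## I. Introduction

Computing an NE is PPAD-complete already for two players [4]. The classical path-following methods have further limits. Lemke–Howson paths can be exponentially long [6], and finding the equilibrium selected by the Lemke–Howson algorithm or by standard homotopies is PSPACE-complete [5].

An alternative is to minimize a cost that vanishes at the equilibria [2], [3]. Chen [1] uses the sum of squared regrets, which is the Liapunov function of McKelvey [2]. The ANA of [1] follows the gradient of this cost under an adaptive penalty until it reaches a critical point. The adaptive collaborative neurodynamic approach (ACNA) runs several copies of the ANA and restarts them by a particle swarm rule. The guarantees in [1] are asymptotic.

PPAD-hardness suggests that the whole procedure cannot be efficient, but it does not locate the difficulty. A critical point need not be an NE, so each run might be cheap, with all the difficulty in the number of restarts. Critical points are known to be CLS-hard to find for general smooth functions [8], polynomials of degree five [10], quadratic programs [9] and bilinear programs [11]. Those reductions choose the objective freely. Here the objective has a fixed form and minimum zero, and every equilibrium and every spurious critical point must be hard to find. Hardness results for online gradient descent [12] and work on dynamics designed to converge to an NE [13] concern other systems. We therefore ask: *Can the convergence of the ANA to a critical point be made efficient, at least for two players, or at least when the equilibrium is obvious?*

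The contributions of this paper are as follows.

1. Computing an $\varepsilon$-critical point of the cost in a two-player game, with binary input, is CLS-complete (Theorem III.1). Unless CLS = FP, no algorithm can perform even one local search of the ACNA in time polynomial in the input size and $\log(1/\varepsilon)$, whichever critical point it returns. The hardness covers a class of smooth costs that includes all powers of the regrets with exponent at least two.
2. In symmetric two-player games with strictly dominant strategies, deciding whether the ANA reaches the NE from a given state is PSPACE-hard, and its trajectory can have exponential length (Theorem IV.1 and Corollary IV.1). Both statements hold throughout a small ball of initial states. The length bound also holds for every path from its center along which the cost does not increase, so changing the speed or the metric of the descent cannot remove it.

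## II. Preliminary and Problem Statement

### A. Notations

Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The Euclidean norm is $\|\cdot\|$, and $[\cdot]$ is the indicator of a statement. The tent map on $[0,1]$ is $\mathsf T(r)=\min\{2r,2-2r\}$.

### B. The Optimization Problem and the ANA

Let $X\subset\mathbb R^m$ be the set of mixed strategy profiles, where $m$ is the total number of pure strategies. The regret of player $i$ for strategy $j$, and the cost, are
$$z^i_j(x)=u^i(j,x^{-i})-u^i(x),\qquad Q(x)=\sum_{i,j}\big(z^i_j(x)\big)_+^2 .$$
The zeros of $Q$ in $X$ are the NE. A profile is a $\gamma$-NE if all regrets are at most $\gamma$.

**Definition II.1.** A profile $x\in X$ is *$\varepsilon$-critical* if
$$\operatorname{gap}(x):=\max_{x'\in X}\langle\nabla Q(x),x-x'\rangle\le\varepsilon ,$$
and *critical* if $\operatorname{gap}(x)=0$. The same terms apply to other costs and polytopes.

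Let $G(x)=\sum_{i,j}\operatorname{dist}(x^i_j,[0,1])$, and let $H(x)$ be the norm of the vector with entries $\sum_jx^i_j-1$. The ANA is
$$\dot x\in-\xi(G(x))\nabla Q(x)-\zeta\,\partial G(x)-\zeta^2\,\partial H(x),\qquad \zeta(0)=0. \tag{1}$$
The function $\xi$ has values in $[0,1]$, vanishes on $(1,\infty)$, and satisfies $\xi(0)>0$. The gain obeys $\dot\zeta=1$ when $x\notin X$. When $x\in X$, [1] takes $\dot\zeta=0$. We allow any $\dot\zeta\in[0,1]$ there, which also covers Filippov solutions. Our statements hold for every absolutely continuous solution on $[0,\infty)$.

### C. Known Complexity Results

The class CLS was introduced in [7]. We use four facts, with all numbers given in binary.

- **(F1)** [8] CLS = PPAD ∩ PLS. This class contains the problem of finding an approximate KKT point on a rational polytope, when the function and its gradient are given by well-behaved arithmetic circuits and have a given Lipschitz constant.
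- **(F2)** [9] Given a quadratic polynomial $f$ and $\varepsilon>0$, it is CLS-complete to find $v\in[0,1]^n$ such that $\partial_if(v)\le\varepsilon$ whenever $v_i>0$ and $\partial_if(v)\ge-\varepsilon$ whenever $v_i<1$.
- **(F3)** [4] Given a two-player game and $\gamma>0$, finding a $\gamma$-NE is PPAD-complete.
- **(F4)** [14], [15] Given Boolean circuits for a bijection $\Pi$ of $\{0,1\}^n$ and its inverse, a string $w_0$ and an integer $T$, computing the first bit of $\Pi^T(w_0)$ is PSPACE-hard.

In (F2) it suffices to find a point whose gap is at most $\delta^2$, for a sufficiently small $\delta$ of polynomial bit length. One then rounds to $0$ or $1$ every coordinate within $\delta$ of that value.

## III. Complexity of the Critical Point Set

The reduction gives the players two tasks at once. The first is a game whose equilibria are hard to find. The second, played for much smaller stakes, encodes a bilinear program. If a critical point leaves regret in the first task, that regret forces the second task to be solved. The idea of hiding unwanted solutions behind a second hard problem is taken from [7], [8].

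### A. Bilinear Programs over Two Polytopes

Let $C,D,E$ be rational matrices. Let $P_1$ be the set of probability vectors $p$ with $Dp=0$, and $P_2$ the set of probability vectors $q$ with $Eq=0$. Both are assumed nonempty. A pair in $P_1\times P_2$ is *$\tau$-stable* if changing only $p$ within $P_1$, or only $q$ within $P_2$, cannot increase $p^\top Cq$ by more than $\tau$.

CLS-hardness of bilinear programs is known [11]. We derive the form needed here directly, using the sawtooth approximation of the square from [16], [17].

**Lemma III.1.** Finding a $\tau$-stable pair is CLS-hard, even if all entries of $C,D,E$ lie in $[-1,1]$ and all row and column sums of $C$ are zero.

*Proof.* Write the polynomial in (F2) as $f(v)=\ell_0(v)+\sum_j\gamma_j\ell_j(v)^2$, where $\ell_0$ is affine and each other $\ell_j$ has the form $(v_i+v_{i'})/2$. Put $\Gamma=\sum_j|\gamma_j|$ and, for $s_j\in[0,1]$,
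$$F(v,s)=f(v)+\sum_{\gamma_j<0}|\gamma_j|\,(s_j-\ell_j(v))^2 .$$
Then $F$ is a biaffine function plus a nonnegative combination, of total weight $\Gamma$, of squares $\ell_j(v)^2$ and $s_j^2$.

For $r\in[0,1]$, consider sequences with $g_0=r$ and $0\le g_i\le\mathsf T(g_{i-1})$ for $1\le i\le J$. These constraints are linear. The function $\chi(r)=r-r^2$ satisfies $4\chi(r)=\mathsf T(r)+\chi(\mathsf T(r))$, and $g+\chi(g)$ increases on $[0,1]$. Hence
$$\chi(r)\ge\sum_{i=1}^J4^{-i}g_i+4^{-J}\chi(g_J),$$
with equality when $g_i=\mathsf T(g_{i-1})$ for all $i$. Thus $r-\sum_{i=1}^J4^{-i}g_i$ is always at least $r^2$, and it is at most $r^2+4^{-J}$ for some sequence.

Replace each square in $F$ by this linear expression, with $\Gamma4^{-J}\le\tau$. This gives a biaffine function on a product of two polytopes. If neither block of variables can decrease it by more than $\tau$, then neither $v$ nor $s$ can decrease $F$ by more than $2\tau$. In particular $F(v,s)-f(v)\le2\tau$. For $v_h=v+h(v'-v)$, with $v'$ in the cube and $h\in[0,1]$, we obtain
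$$f(v)\le F(v_h,s)+2\tau\le f(v_h)+6\tau+2\Gamma h^2\le f(v)+h\langle\nabla f(v),v'-v\rangle+6\tau+3\Gamma h^2 .$$
Taking $h=\sqrt\tau$ bounds the gap of $f$ at $v$ by $(6+3\Gamma)\sqrt\tau$.

Slack variables and scaling turn both polytopes into sets of probability vectors, on which the equations and the objective can be made homogeneous. Negate the objective to obtain $C$. Append one row and one column that cancel the column and row sums, and constrain the two new variables to be zero. Finally, scale the matrices and $\tau$. ∎

### B. CLS-Completeness

Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it vanishes on $(-\infty,0]$, has a locally Lipschitz derivative, and satisfies
$$z^c/c\le\varphi''(z)\le c\quad\text{for a.e. }z\in(0,1]$$
for some integer $c\ge1$. Every power $z_+^r$ with $r\ge2$ is admissible. Put $Q_\varphi=\sum_{i,j}\varphi(z^i_j)$.

**Theorem III.1.** Fix an admissible $\varphi$. Given a two-player game and $\varepsilon>0$ in binary, computing an $\varepsilon$-critical point of $Q_\varphi$ is CLS-hard. For $\varphi=z_+^r$ with an integer $r\ge2$, and in particular for $Q$, the problem is CLS-complete.

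*Proof.* Membership follows from (F1), since the gap at an approximate KKT point is at most its residual times the diameter of $X$.

For hardness, fix an instance of (F2). By (F1) and (F3), we can compute an $n\times n$ *base game* with payoffs in $[0,1/2]$ and a number $\gamma\le1/2$ such that every $\gamma$-NE yields a solution of the instance. By Lemma III.1, we can also compute $(C,D,E,\tau)$ such that every $\tau$-stable pair yields a solution.

In the new game, each player chooses a base strategy and a *label*, and receives the sum of a base payoff and a label payoff. Player 1 has an *ordinary* label for each row of $C$ and two *test* labels $(l,\pm)$ for each row of $E$. Player 2 has an ordinary label for each column of $C$ and two test labels for each row of $D$. Let $p,q$ be the label marginals, with the matrices acting on their ordinary coordinates only. The label payoffs are
$$\pi^1_a=\theta(Cq)_a,\qquad \pi^1_{l\pm}=-\rho/2\pm\eta(Eq)_l,$$
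$$\pi^2_b=\theta(C^\top p)_b,\qquad \pi^2_{l\pm}=-\rho/2\pm\eta(Dp)_l .$$
If $k$ bounds the number of labels of each player, the parameters are
$$L=cnk,\qquad \rho=\frac{\gamma^{c+2}}{12c(c+1)L},\qquad \lambda=\frac{\rho^{c+1}}{c(c+1)},\qquad \eta=\frac{\lambda\rho}{24L}.$$
The number $\theta\le\eta$ is chosen at the end, and $\varepsilon=\theta^2$.

The regret of player $i$ for the pair $(j,a)$ is $z^i_j+y^i_a$. Here $z^i_j$ is the base regret, and $y^i_a\in[-\rho,\rho]$ is the label regret. Put
$$w^i_a=\sum_j\varphi'(z^i_j+y^i_a),\qquad S_i=\sum_aw^i_a\le L .$$
Consider an $\varepsilon$-critical point. If its base marginals form a $\gamma$-NE, we are done. Otherwise some player, say player 1, has a base regret above $\gamma$.

*Step 1: both players have substantial base regret.* Let $R_i$ be the largest regret of player $i$ in the new game. Move player 1 toward a best response. All of her regrets decrease at rate $R_1$, and those of player 2 change at rate at most $2$. Since $R_1>\gamma$ and $\varphi'(z)\le cz_+$ for $z\le1$,
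$$12L\rho\le R_1\varphi'(R_1)\le R_1S_1\le2S_2+\varepsilon\le2LR_2+\varepsilon .$$
Hence $R_2\ge3\rho$, and both players have a base regret of at least $2\rho$. It follows that $S_i\ge\lambda$, and that
$$y\mapsto\sum_j\varphi'(z^i_j+y)\ \text{ has all its slopes in }[\lambda,cn]\text{ on }[-\rho,\rho]. \tag{2}$$

*Step 2: test labels are almost unused.* The cost depends only on the base and label marginals, which can be changed independently. Therefore $\langle g,p-p'\rangle\le\theta^2$ for every label distribution $p'$, where
$$g_a=\frac{\partial Q_\varphi}{\partial p_a}=-S_1\pi^1_a+\sum_b(w^2_b-S_2q_b)\frac{\partial\pi^2_b}{\partial p_a} \tag{3}$$
and $b$ ranges over all labels. For a test label the sum vanishes, so $g_a\ge\lambda\rho/4$. For an ordinary label, $|g_a|\le3L\eta=\lambda\rho/8$. Moving the test mass to an ordinary label shows that this mass is at most $8\theta^2/(\lambda\rho)$. The same holds for player 2.

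*Step 3: the labels solve the bilinear program.* Let $a$ be ordinary. By (2), $w^2_{l+}-w^2_{l-}=2\eta\mu_l(Dp)_l$ for some $\mu_l\ge\lambda$. Also by (2), the weights $w^2_b$ of ordinary labels differ by at most $2cn\theta$. The row sums of $C$ vanish, so $|(Cw^2)_a|\le2L\theta$. By Step 2, the terms $S_2q_b$ of test labels contribute at most $\theta^2/3$ to (3). Hence
$$g_a=-\theta(S_1+S_2)(Cq)_a+2\eta^2\sum_l\mu_l(Dp)_lD_{la}+e_a,\qquad |e_a|\le3L\theta^2 .$$
Take any $p'\in P_1$. Using $Dp'=0$ and dropping the nonnegative test terms of $\langle g,p-p'\rangle$ gives
$$\theta(S_1+S_2)(p'-p)^\top Cq+2\lambda\eta^2\|Dp\|^2\le7L\theta^2 .$$
Consequently
$$(p'-p)^\top Cq\le\frac{4L\theta}{\lambda},\qquad \|Dp\|^2\le\frac{6L\theta}{\lambda\eta^2},$$
and the symmetric bounds hold for $q$.

By Hoffman's bound [18], the distance to a nonempty rational polytope is at most a constant of polynomial bit length times the constraint violation. We can therefore choose $\theta$ of polynomial bit length so that $4L\theta/\lambda\le\tau/2$ and the ordinary parts of $p,q$ are within $\ell_1$-distance $\tau/8$ of $P_1,P_2$. Nearest points in these polytopes are found by linear programming, and they form a $\tau$-stable pair. ∎

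**Remark III.1.** The hardness extends to any fixed number of players by adding players with one strategy. Two restrictions make the problem for $Q$ tractable. For payoffs in $[0,1]$ and inverse-polynomial $\varepsilon$, projected gradient descent takes polynomial time [8]. In two-player zero-sum games, $Q$ strictly decreases along the Brown–von Neumann–Nash dynamics away from equilibrium [19]. There every critical point is an NE, and linear programming finds one.

## IV. The ANA in Games with Strictly Dominant Strategies

Theorem III.1 needs games whose equilibria are hard to find. This section shows that the ANA is also limited when the equilibrium can be read off the payoff table.

### A. A Descent Property

The ANA starts with zero gain, so its state may leave $X$. The next lemma controls these excursions. Let $\bar x(t)$ be the projection of $x(t)$ onto $X$, and let $\mathcal O=\{t:x(t)\notin X\}$.

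**Lemma IV.1.** In a two-player game, suppose that $\|\nabla Q\|\le\gamma\le1/100$ on $[-1,2]^m$ and $\operatorname{dist}(x(0),X)\le\gamma^{3/2}$. Then:

(a) $\int_{\mathcal O}\|\dot x\|\,dt\le18\sqrt m\,\gamma$, and $x(t)-\bar x(t)\to0$;

(b) $\frac{d}{dt}Q(\bar x)\le-\frac12\operatorname{gap}(\bar x)\|\dot{\bar x}\|$ for a.e. $t\notin\mathcal O$;

(c) $\bar x$ has a critical accumulation point.

*Proof.* The first term of (1) has norm at most $\gamma$, since $G(x)\le1$ implies $x\in[-1,2]^m$. Let $d=\operatorname{dist}(x,X)$. Clipping the coordinates and then correcting their sums gives $d\le2(G+H)$. By convexity of $G$ and $H$,
$$\dot d\le\gamma-\tfrac12\min\{\zeta,\zeta^2\}\quad\text{a.e. on }\mathcal O .$$
On a component of $\mathcal O$, the gain grows at unit rate from some value $a$. If it reaches a value $\zeta\ge3\sqrt\gamma$, the mean of $\frac12\min\{u,u^2\}$ over $[a,\zeta]$ is at least $3\gamma/2$. Then $d$ has decreased by at least $\gamma(\zeta-a)/2$. This is impossible, because the component starts either with $d=0$, or with $a=0$ and $d\le\gamma^{3/2}$. Thus $\zeta<3\sqrt\gamma$ on $\mathcal O$. The set $\mathcal O$ has measure at most $3\sqrt\gamma$, and the speed on it is at most $6\sqrt{m\gamma}$. This proves (a).

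For a.e. $t\notin\mathcal O$, the velocity $\dot x=\dot{\bar x}$ is orthogonal to the normal cone of $X$ at $x$. This cone contains $\partial G(x)$ and $\partial H(x)$. Since $X$ has diameter $2$, (1) gives
$$\xi(0)\tfrac{d}{dt}Q=-\|\dot x\|^2,\qquad \xi(0)\operatorname{gap}(x)\le2\|\dot x\| .$$
This proves (b). Together with (a) and $Q\ge0$, it also shows that $\operatorname{gap}^2$ is integrable outside $\mathcal O$, which proves (c). ∎

### B. A Quadratic Function with a Long Valley

Fix an instance of (F4). We may assume that $T$ is even and positive. Put $w_j=\Pi^j(w_0)$, and call the first bit of $w_T$ the *output*. From here on, $O(\cdot)$ hides factors bounded by $2^{\operatorname{poly}(\text{input size})}$ that do not depend on the parameter $\kappa$ introduced in Section IV-C.

A *network* has a clock $s\ge0$ and gates $g_1,\dots,g_d$, each with an affine input $\ell_i(s,g)$. Its dependency graph may contain cycles. A *solution* satisfies $g_i=(\ell_i)_+$ for all $i$, and a gate is *off* in that solution if $\ell_i\le-1$.

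**Lemma IV.2.** One can construct in polynomial time a network, with $d$ linear in $n$, $\log T$ and the circuit sizes, that has an $O(1)$-Lipschitz curve of solutions $g^\circ(s)$, $s\ge0$, with the following properties.

(a) For every $s$, every cycle contains an off gate.

(b) For $s\le5$, all gate inputs have absolute value at most $9$.

(c) Some gate moves between $0$ and $1$ at least $T$ times as $s$ goes from $0$ to $1$.

(d) Gate $d$ feeds no gate and is off at $s=0$. If the output is $0$, it is always off. If the output is $1$, then $g^\circ_d(1)=1$.

*Proof.* We use two $n$-bit registers $A,B$ and erase old values with $\Pi^{-1}$, as in reversible computation [15]. Define the phase $\omega=6T\min\{2s,1\}$. For an interval $I$, define the *mask*
$$M_I=2\min\{1,\operatorname{dist}(\omega,I+12\mathbb Z)\}.$$
If $I$ has center $c\in[0,12]$ and $2^\nu\ge T+2$, then
$$\operatorname{dist}(\omega,c+12\mathbb Z)=6\,\mathsf T^\nu\!\left(\frac{\omega-c+12}{6\cdot2^\nu}\right).$$
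Thus a chain of tent gates of length proportional to $\log T$ computes $M_I$. Implement $\Pi$ and $\Pi^{-1}$ with the gates $(a+b-1)_+$ and $(1-a)_+$, which preserve $[0,1]$.

A *channel* on $I$ maps each incoming bit $a$ to $(a-M_I)_+$. It is *open* when $M_I=0$ and *closed* when $M_I=2$. The gates of a closed channel are off. Three channels enter $B$:
$$\Pi(A)\text{ on }[1,2],\qquad B\text{ on }[2,10],\qquad \Pi^{-1}(A)\text{ on }[10,11].$$
The channels entering $A$ are obtained by exchanging $A$ and $B$ and shifting the intervals by $6$. If $\Sigma$ is the sum of the three channel values for a bit, that register bit equals
$$\big(1-(1-(3\Sigma-1)_+)_+\big)_+ .$$
If $\Sigma=0$, the bit is $0$ and the innermost gate is off. If $\Sigma\ge1$, the bit is $1$ and the middle gate is off. In either case, call the bit *saturated*.

Starting from $(A,B)=(w_j,0)$, define the solution on the phase interval $[0,6]$ as follows.

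- On $[0,1]$, register $A$ holds $w_j$ and is saturated. Register $B$ rises from $0$ to $w_{j+1}$, and all channels reading $B$ are closed.
- On $[1,5]$, we have $(A,B)=(w_j,w_{j+1})$. Each register receives an open channel, and every channel that is not closed carries the correct string. Both registers are saturated.
- On $[5,6]$, register $B$ holds $w_{j+1}$ and is saturated. Register $A$ falls to $0$, and all channels reading $A$ are closed.

Then exchange the roles of the registers and continue. Every cycle passes through a saturated bit or a closed channel, which proves (a).

For $s\ge1/2$ we have $A=w_T$. Property (d) therefore holds with $\ell_d=2A_1-1-8(1-s)_+$. The last tent gate for the center $c=12$ gives (c), and (b) follows from the displayed formulas. ∎

For $v=(s,g,h)\in\mathbb R^{2d+1}$ with $v\ge0$, put $\rho_i=g_i-h_i-\ell_i$ and
$$f(v)=g_d^2+\sum_i(\rho_i^2+2g_ih_i).$$
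This is a one-sided version of the slack-variable gate in [9]. The $i$th summand equals
$$(g_i-(\ell_i)_+)^2+(h_i-(\ell_i)_-)^2+2g_i(\ell_i)_-+2h_i(\ell_i)_+ . \tag{4}$$
Define the closed set
$$U=\{v\ge0:\ \|g-g^\circ(s)\|_\infty\le\delta,\ f(v)\le b\}.$$

**Lemma IV.3.** There are $\delta,b\in(0,1/4]$ with $1/\delta,1/b=O(1)$ such that every $v\in U$ has the following properties.

(a) $\|g-g^\circ(s)\|_\infty\le\delta/2$. If $s\le5$, all coordinates of $v$ are at most $10$.

(b) If the output is $1$, then $s\ne1$.

(c) Suppose the output is $0$ and $s\le5$. If $\partial_af\ge-\tau$ and $v_a\partial_af\le\tau$ for every coordinate $a$ other than the clock, then $f+|\partial_sf|=O(\sqrt\tau)$.

*Proof.* Choose $\delta$ so that on $U$ each $\ell_i$ is within $1/2$ of its value at $g^\circ(s)$. Gates that are off at $g^\circ(s)$ then have $\ell_i\le-1/2$, and the remaining gates form an acyclic graph. By (4), both $|g_i-(\ell_i)_+|$ and $|h_i-(\ell_i)_-|$ are at most $\sqrt f$. Induction along the acyclic graph gives $\|g-g^\circ(s)\|_\infty=O(\sqrt f)$. A small $b$ now gives (a). Since $g_d^2\le b$, Lemma IV.2(d) gives (b).

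For (c), we may assume $\tau\le1$. The hypotheses give $|\min\{v_a,\frac12\partial_af\}|\le\sqrt\tau$. With $\sigma_i=\sum_j\rho_j\,\partial\ell_j/\partial g_i$, we have
$$\tfrac12\partial_{h_i}f=h_i+\ell_i,\qquad \tfrac12\partial_{g_i}f=g_i-\ell_i-\sigma_i+[i=d]\,g_d .$$
Hence $|h_i-(\ell_i)_-|\le\sqrt\tau$ for every $i$.

Since $|\rho_j|\le\sqrt b$, a small $b$ ensures $|\sigma_i|\le1/2$. Every off gate, including gate $d$, then has $\frac12\partial_{g_i}f\ge g_i$. For these gates, $g_i\le\sqrt\tau$ and $|\rho_i|\le2\sqrt\tau$. Every other gate satisfies $|g_i-(\ell_i+\sigma_i)_+|\le\sqrt\tau$, so $|\rho_i|\le2\sqrt\tau+|\sigma_i|$.

Backward induction along the acyclic graph gives $\rho_i=O(\sqrt\tau)$ for all $i$. One of $(\ell_i)_+$ and $(\ell_i)_-$ is zero, so also $g_ih_i=O(\sqrt\tau)$. Finally, $\partial_sf=-2\sum_i\rho_i\,\partial_s\ell_i$. ∎

### C. Design of the Game

Let $\kappa=2^{-K}$, where $K$ is a sufficiently large polynomial in the input size, and put
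$$\Lambda=40(2d+1),\qquad \eta=\kappa^{12},\qquad \theta=4\kappa^6\eta^2 .$$
Each player has *low* strategies $a=0,\dots,2d+1$ and $k=4d+5$ *high* strategies, namely the pairs $(a,\pm)$ and a strategy $*$.

Let $p^i$ be the low part of $x^i$, and let $\alpha_i$ be its total high mass. Write
$$\bar\alpha_i=1-\alpha_i,\qquad \alpha=\alpha_1+\alpha_2,\qquad \Delta=p^1-p^2,\qquad v^i=\Lambda(p^i_1,\dots,p^i_{2d+1}).$$
The first coordinate of $v^i$ is the clock $s_i$. Let $F$ be the symmetric matrix with $p^\top Fp=f(v)-\kappa s$ whenever $p$ sums to one.

Against $x^{-i}$, the pure strategies of player $i$ earn
$$\begin{aligned}
\pi_a&=\frac{\eta^2}{k}\big((I-\kappa^6F)p^{-i}\big)_a+\kappa\,\alpha_{-i}\,(\Lambda[a=1]-2),\\
\pi_{a\pm}&=1+\alpha_{-i}\pm\eta\,p^{-i}_a,\\
\pi_*&=1+\alpha_{-i}+2\eta .
\end{aligned} \tag{5}$$
The game is symmetric. Since $\pi_*-\pi_{a\pm}\ge\eta$ and $\pi_*-\pi_a\ge1$, strategy $*$ is strictly dominant and $z^i_*\ge\bar\alpha_i$. The unique NE is $x^*=(*,*)$.

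Write $\mathrm D$ for the derivative along $x'-x$, where $x'\in X$. Call this direction *low* if it changes only low coordinates. Put $Q^\circ=2(k+4\eta+4\eta^2)$.

**Lemma IV.4.** For $\alpha\le1/4$,
$$Q=Q^\circ+2k\kappa\sum_i\alpha_{-i}(2-s_i)+2\eta^2\|\Delta\|^2+\theta\langle p^1,Fp^2\rangle+R, \tag{6}$$
where $R=O(\alpha^2+\eta\alpha+\eta^3)$, and $\mathrm DR=O(\kappa\alpha^2+\eta\alpha+\eta^3)$ in every low direction. Moreover,
$$\langle p^1,Fp^2\rangle=f(v^1)-\kappa s_1+O(\alpha+\|\Delta\|). \tag{7}$$

*Proof.* Put $\beta_i=2x^i_*+\sum_a(x^i_{a+}-x^i_{a-})p^{-i}_a$ and $\phi_i=1+\alpha_{-i}-u^i(x)$. Then
$$\phi_i=(1+\alpha_{-i})\bar\alpha_i-\kappa\alpha_{-i}(s_i-2\bar\alpha_i)-\eta\beta_i-\frac{\eta^2}{k}\langle p^1,(I-\kappa^6F)p^2\rangle . \tag{8}$$
The high regrets are $\phi_i\pm\eta p^{-i}_a$ and $\phi_i+2\eta$. They are all positive, and their squares sum to
$$k\phi_i^2+4\eta\phi_i+4\eta^2+2\eta^2\|p^{-i}\|^2 . \tag{9}$$
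Expanding at $\phi_i=1$ gives (6) with
$$R=-4k(1+2\kappa)\alpha_1\alpha_2+\sum_i\Big(k(\phi_i-1)^2+4\eta(\phi_i-1)-2k\eta\beta_i+\sum_{a\text{ low}}(z^i_a)_+^2\Big).$$
We have $\phi_i-1=O(\alpha+\eta^2)$ and $\beta_i=O(\alpha)$. For low $a$, we have $(z^i_a)_+=O(\kappa\alpha+\eta^2)$, because $u^i$ is at least the smallest low payoff. In low directions, $\mathrm D\beta_i=O(\alpha)$, while $\mathrm D\phi_i$ and $\mathrm Dz^i_a$ are $O(\kappa\alpha+\eta^2)$. These estimates give both bounds on $R$. Equation (7) follows from the definition of $F$. ∎

### D. Convergence Analysis

Let $x^\circ$ be the profile with $\alpha=0$ and $v^1=v^2=(0,g^\circ(0),h)$, where $h_i=(\ell_i)_-$. There $f=0$, so $Q(x^\circ)=Q^\circ+O(\eta^3)$. Call a profile *remote* if each player can gain at least $2/5$ of the payoff range by deviating.

**Lemma IV.5.** Consider a continuous path in $X$ that starts within $\theta$ of $x^\circ$ and satisfies $Q\le Q^\circ+b\theta/2$. It stays remote until it has travelled a length of at least $T/(14m)$. If the output is $1$, it stays remote forever.

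*Proof.* The path starts in
$$\mathcal T=\{x:\ \alpha\le\eta,\ s_1\le1,\ s_2\le3/2,\ v^1\in U\}.$$
Every point of $\mathcal T$ is remote, since $z^i_*\ge1-\eta$ and the payoff range is $2+O(\kappa)$. We have $O(\theta\|\Delta\|)\le\eta^2\|\Delta\|^2+O(\kappa^6\theta)$, so (6) and (7) give
$$Q\ge Q^\circ+\kappa\alpha+\eta^2\|\Delta\|^2+\theta f(v^1)-O(\kappa\theta)\quad\text{on }\mathcal T .$$
While the path is in $\mathcal T$, it therefore has $\alpha<\eta$, $f(v^1)<b$ and $\|\Delta\|=O(\kappa^3)$. In particular $s_2<3/2$. By Lemma IV.3(a), it can leave $\mathcal T$ only after reaching $s_1=1$.

If the output is $1$, Lemma IV.3(b) forbids this. In either case, reaching $s_1=1$ forces one coordinate of $v^1$ to make $T$ swings of size at least $1/2$, by Lemma IV.2(c). The length is then at least $T/(2\Lambda)\ge T/(14m)$. ∎

**Lemma IV.6.** Let $x\in X\setminus\{x^*\}$ satisfy $\operatorname{gap}(x)\le\tau\theta\min\{1,Q(x)\}$ with $0\le\tau\le1$. Then $Q(x)\ge Q^\circ-O(\kappa\theta)$. If also the output is $0$ and $v^1\in U$, then $f(v^1)+\kappa=O(\sqrt\tau)$.

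*Proof.* Every direction $x'-x$ satisfies $\mathrm DQ\ge-\operatorname{gap}(x)$.

*Step 1: move toward $x^*$.* We have $\mathrm D\pi_j=\bar\alpha_{-i}([j\text{ high}]+O(\kappa))$ and $\mathrm Du^i=z^i_*+\sum_jx^i_j\,\mathrm D\pi_j$. Therefore
$$\mathrm Dz^i_j=-z^i_*+\bar\alpha_{-i}\big([j\text{ high}]-\alpha_i+O(\kappa)\big)\le-\alpha_{-i}z^i_*+O(\kappa)z^{-i}_* , \tag{10}$$
where we used $\bar\alpha_i\le z^i_*$ for both players. Since $z^i_*$ is the largest regret of player $i$, there is $K_0\ge1$ with $K_0=O(1)$ such that
$$\tfrac12\operatorname{gap}(x)\ge\alpha_2(z^1_*)^2+\alpha_1(z^2_*)^2-K_0\kappa\,z^1_*z^2_* .$$
If both $\alpha_i\ge K_0\kappa$, this gives $Q=O(\theta Q/\kappa)$, which contradicts $x\ne x^*$. So some $\alpha_i<K_0\kappa$. Then $z^i_*\ge1/2$, and the same inequality gives $\alpha=O(\kappa)$.

By (10), all low regrets now decrease in this direction. By (8), $\phi_i=1+O(\kappa)$ and
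$$\mathrm D\phi_i=-2\bar\alpha_i\alpha_{-i}-\kappa(s_i-2)+O(\kappa^2).$$
Hence (9) gives $\mathrm DQ\le-2k\kappa(s_1+s_2-4)+O(\kappa^2)$. It follows that $s_1+s_2\le4+O(\kappa)\le5$.

*Step 2: move all low mass of both players toward strategy $1$.* Here $\mathrm Ds_i=\Lambda\bar\alpha_i-s_i\ge1$ and $\mathrm D\Delta=-\Delta+O(\alpha)$. Lemma IV.4 gives
$$2k\kappa\alpha+4\eta^2\|\Delta\|^2=O(\theta+\kappa\alpha^2+\eta\alpha).$$
The last two error terms are absorbed on the left. Thus
$$\kappa\alpha=O(\theta),\qquad \|\Delta\|=O(\kappa^3), \tag{11}$$
and $R$ and its low derivatives are $O(\kappa^6\theta)$. In particular $s_i\le2+O(\kappa)$ for both players. Equations (6) and (7) now prove the first assertion.

*Step 3: move $p^1$ toward $\bar\alpha_1p^2/\bar\alpha_2$.* This direction has norm $O(\kappa^3)$, and $\mathrm D\Delta=-\Delta+O(\alpha)$. By (6) and (11),
$$\eta^2\|\Delta\|^2=O(\tau+\kappa^3)\,\theta . \tag{12}$$

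*Step 4: move single coordinates.* Assume that the output is $0$ and $v^1\in U$. Lemma IV.3(a) and (11) give $p^1_0,p^2_0\ge1/2$. Move mass $1/\Lambda$ from strategy $0$ to strategy $a\ge1$ for both players. This leaves $\Delta$ unchanged and does not increase the second term of (6). Hence
$$\partial_af(v^1)\ge\kappa[a=1]-O(\tau+\kappa^3).$$
For $a\ge2$, move instead all mass on $a$ to strategy $0$ for both players. Then $\mathrm D\Delta=O(\|\Delta\|)$, and (12) gives
$$v^1_a\,\partial_af(v^1)\le O(\tau+\kappa^3).$$
Lemma IV.3(c) and the inequality for $a=1$ yield $f(v^1)+\kappa=O(\sqrt\tau+\kappa^{3/2})$. The last term is absorbed on the left. ∎

**Theorem IV.1.** From an instance of (F4) with even $T>0$, one can compute in polynomial time a symmetric two-player game with rational payoffs, a profile $x^\circ$ and a radius $r>0$ with the following properties. Both players have a strictly dominant strategy, so there is a unique NE $x^*$. For every solution of (1) with $\|x(0)-x^\circ\|\le r$:

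(i) if the output is $0$, then $x(t)\to x^*$;

(ii) if the output is $1$, then $\bar x(t)$ is remote for all $t$;

(iii) $\bar x$ stays remote until it has travelled a length of at least $T/(14m)$.

Statements (ii) and (iii) also hold for every continuous path in $X$ that starts at $x^\circ$ and satisfies $Q\le Q(x^\circ)$.

*Proof.* Multiply the payoffs (5) by $\theta$, and put $\gamma=\kappa\theta$ and $r=\gamma^2$. The cost is multiplied by $\theta^2$, so Lemma IV.1 applies. Its conclusions are unchanged when the cost is rescaled, and we continue to write $Q$ for the cost of (5).

By Lemma IV.1, the total increase of $Q(\bar x(t))$ is $O(\kappa\theta)$. Lemma IV.5 therefore gives (ii), (iii) and the statement about paths.

Suppose the output is $0$. The function $Q(\bar x(t))$ converges, and its limit is the value of $Q$ at a critical accumulation point $\hat x$. Assume $\hat x\ne x^*$. Lemma IV.6 with $\tau=0$ shows that $Q(\hat x)\ge Q^\circ-O(\kappa\theta)$ and that $v^1\notin U$ at $\hat x$. The first fact implies $Q(\bar x(t))\ge1$ for all $t$ and, by Lemma IV.1(b),
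$$\int_{t\notin\mathcal O}\operatorname{gap}(\bar x)\,\|\dot{\bar x}\|\,dt=O(\kappa\theta). \tag{13}$$

The second fact implies that $v^1$ leaves the closed set $U$. By Lemma IV.3(a), it first traverses a piece inside $U$ on which $f$ goes from $b/2$ to $b$ and stays between these values. This piece has length at least $1/O(1)$, of which only $O(\gamma)$ is travelled during $\mathcal O$. On it, Lemma IV.6 gives $\operatorname{gap}\ge\theta/O(1)$. This contradicts (13), because $\kappa$ is sufficiently small.

Hence $\hat x=x^*$ and $Q(\bar x(t))\to0$. Since $x^*$ is the only zero of $Q$ in $X$, Lemma IV.1(a) gives $x(t)\to x^*$. ∎

**Corollary IV.1.** Consider symmetric two-player games in which both players have a strictly dominant strategy.

(a) It is PSPACE-hard to decide whether the ANA converges to the NE from a given rational initial state, even under the promise that otherwise its projection onto $X$ stays remote forever.

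(b) For infinitely many $m$, there are such a game, with payoffs of bit length polynomial in $m$, and a ball of initial states from which the ANA converges to the NE along trajectories of length $2^{\Omega(m)}$. Every path in $X$ from the center of this ball to the NE along which $Q$ does not increase also has length $2^{\Omega(m)}$.

*Proof.* Part (a) follows from (F4) and Theorem IV.1. For (b), take the identity on one bit, $w_0=0$ and $T=2^\nu$. Then $m$ is linear in $\nu$ and the output is $0$. Projection onto $X$ does not increase length, so (iii) also bounds the length of $x$. ∎

**Remark IV.1.** The proof uses (1) only through Lemma IV.1. It therefore also applies to the projected gradient flow of $Q$, for which the final scaling of the payoffs is unnecessary. The ball of initial states is exponentially small, and no claim is made about uniformly random initial states. Theorem III.1, by contrast, does not depend on the initialization.

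## V. An Illustrative Example

Dropping the small terms of (5) and merging identical strategies leaves the following game.

| P1 \ P2 | Low | High |
|---|---|---|
| Low | (0, 0) | (0, 1) |
| High | (1, 0) | (2, 2) |

If $\alpha_i$ is the probability of High, then
$$Q=2(1-\alpha_1\alpha_2)^2+2(\alpha_1-\alpha_2)^2 .$$
High is strictly dominant, yet $(0,0)$ is critical. To first order, a player who moves toward High raises the opponent's regret by as much as she lowers her own.

The game (5) turns this critical point into a long valley that slopes down with the clock. The second term of (6) blocks the exit toward High while the clocks are below $2$, and opens it afterwards. Gate $d$ closes the valley before that point exactly when the output is $1$.

## VI. Conclusion

The difficulty of the collaborative neurodynamic approach does not lie only in its restarts. With two players and binary input, finding any approximate critical point of its cost is CLS-complete. From prescribed initial states, the ANA is PSPACE-hard to predict and can follow exponentially long trajectories, even when both players have a strictly dominant strategy. It remains open whether these bounds hold for payoffs in $\{0,1\}$, and whether exponential length can occur for most initial states.
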